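\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1.2in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\cR}{\mathcal R}
\newcommand{\cC}{\mathcal C}
\newcommand{\cM}{\mathcal M}
\newcommand{\cF}{\mathcal F}
\newcommand{\cB}{\mathcal B}
\newcommand{\cS}{\mathcal S}
\newcommand{\cG}{\mathcal G}
\newcommand{\head}[1]{\vspace{2mm}\noindent{\bf #1:}}

\title{Minimax Estimation of Long-Term Causal Effects from a Single Randomized Time-Series with a Mixing, Possibly Hidden, Markov State}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that one unit is followed for $N$ time points, and that at each of them a treatment is drawn with known probabilities and a bounded outcome is recorded. Averages of short-term, context-specific causal effects can then be estimated from the randomization alone. We ask how far this robustness extends to the long-run mean outcome under a treatment rule. We assume a time-homogeneous Markov state, possibly hidden, whose transition kernel under the rule is a contraction in total variation, and one-step importance weights bounded by $\Lambda$. If the transition densities under the rule are uniformly integrable, we show that the long-run mean, together with the context-specific means at all horizons, can be estimated at rate $N^{-1/2+o(1)}$. No smoothness is assumed, no nuisance function is fitted, and the design may be adaptive. Under contraction alone the minimax rate is known to be polynomially slower. For the rule that always treats, under treatment probability $1/\Lambda$, we determine the logarithm of the factor lost against $N^{-1/2}$, to first order, for every nontrivial concave modulus of absolute continuity. In particular, for bounded transition densities the minimax risk is
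\[
N^{-1/2}\exp\Big\{\big(\tfrac12\log\Lambda+o(1)\big)\frac{\log N}{\log\log N}\Big\},
\]
whether or not the state is observed. The estimator extrapolates the short-term means, and its analysis rests on a Fredholm determinant. When the model constants are known, it also yields finite sample confidence bands and near-parametric selection of the best long-run rule in a finite class.
\end{abstract}

\section{Introduction}

\subsection{Motivation}

In an N-of-1 trial or a mobile health study, one person is randomized again and again, and the investigator knows every assignment probability. The eventual decision is usually about a sustained regimen: how well would this person do in the long run under a given rule? The experiment follows any particular rule only for short stretches. With a fair coin, the longest uninterrupted course of treatment in $N$ time points has length about $\log_2N$.

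Van der Laan and Malenica \cite{vdLM} drew attention to a gap between this setting and the i.i.d.\ one. With independent units, known randomization probabilities protect inference against any misspecification of the outcome model. For the marginal parameters of a single time-series, they observed that their targeted estimators enjoy no such protection, and need the outcome and covariate mechanisms to be estimated at a sufficient rate. They therefore turned to averages over time of causal effects conditional on the current context. These can be estimated robustly, but in practice they concern short-term outcomes. Their article ends with a choice between using the randomization and studying the long term.

We show that, for a large nonparametric model, one can have both at a cost smaller than any power of $N$. The tool is the family of context-specific parameters itself. Let $\bar\Psi_k$ be the average over $t$ of the conditional mean outcome at time $t+k$, had the rule been followed from $t$ to $t+k$. The long-run mean is the limit of $\bar\Psi_k$. If importance weights are at most $\Lambda$, then $\bar\Psi_k$ can be estimated with error about $\Lambda^{k/2}N^{-1/2}$. If the state mixes at geometric rate $\rho$, then $\bar\Psi_k$ is within $\rho^k$ of its limit. Balancing these two errors gives a rate that can be arbitrarily slow.

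However, the first $K$ terms together may say much more about the limit than the $K$th term does. Suppose that, under the rule, the state is a mixing, time-homogeneous Markov chain with a bounded transition density. The generating function of $(\bar\Psi_k)$ is then a ratio of entire functions. As a consequence, $\bar\Psi_0,\ldots,\bar\Psi_K$ determine the entire sequence up to an error of roughly $K^{-K/2}$. Thus horizons up to about $\log N/\log\log N$ suffice. The argument never uses the values of the state, which can be unobserved and of any dimension.

Our main result (Theorems \ref{thupper} and \ref{thlower}, combined in Corollary \ref{corrate}) makes this sharp. In addition to contraction, assume that a set of reference measure $u$ is reached in one step with probability at most $\varphi(u)$, where $\varphi$ is concave and is not the identity. For the rule that always treats, under treatment probability $1/\Lambda$, the minimax risk is
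\[
N^{-1/2}\Lambda^{(1/2+o(1))K_N},
\]
with an explicit horizon $K_N$ defined in (\ref{KN}). This is $N^{-1/2+o(1)}$ if and only if $\varphi(0)=0$, and it is never $O(N^{-1/2})$. The lack of robustness noted in \cite{vdLM} is therefore real for every estimator. With uniformly integrable transitions, though, its price is subpolynomial, and the mixing rate drops out of the leading term.

\subsection{Brief review of relevant literature}

Randomization-based inference for short-term effects in one time-series was developed in \cite{vdLM} and by Bojinov and Shephard \cite{BS}. Switchback designs reach longer horizons by holding the treatment fixed, often under a finite carryover assumption; see \cite{Hu26} for recent work. We take the design as given, and allow the same data to be used for many rules.

With a fully observed Markov state, Kallus and Uehara \cite{KU} and Liao et al.\ \cite{Liao} obtain efficient estimators of discounted and long-run values. They require rate conditions on estimators of a value function and a stationary density ratio. Shi et al.\ \cite{Shi} relax these to arbitrary polynomial rates by also estimating a bounded conditional density ratio. Our model has no smoothness or complexity restriction from which such rates could be derived. In this respect we adopt the viewpoint of Robins and Ritov \cite{RR}, and our lower bound uses their device of hiding information in a rough function of an observed covariate.

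Two articles are closest to ours. Hu and Wager \cite{HW} study the same long-run parameter with a hidden state and known randomization. Assuming only contraction and overlap, they prove that the minimax root mean squared error is of order $N^{-a}$, where $a=\log(1/\rho)/\log(\Lambda/\rho^2)<1/2$. Their partial-history importance weighting serves as our initial estimator, their exponent is the case $\varphi\equiv1$ of our result, and the hidden clock in our lower bound is in the spirit of their hard instance.

Sekhari et al.\ \cite{Sek} consider episodic Markov decision processes of finite rank $d$. They estimate the first $O(d)$ expected rewards by importance weighting, and extrapolate with the Cayley--Hamilton theorem, at a cost exponential in $d$. We owe the idea of extrapolating importance-weighted means to them. Their theorem does not extend to our model by approximation: a bounded kernel need only be within order $d^{-1/2}$ of rank $d$, and an exponential cost in $d$ would leave a logarithmic rate. In our analysis the approximation errors multiply, one factor for each time step.

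The analytic ingredients are classical. Extrapolation by ratios of power series is the subject of Pad\'e approximation \cite{BG}. The determinant is that of Hilbert and Carleman \cite{DS,Simon}. Splitting a Markov kernel into a part with bounded density and a small remainder is standard in the theory of quasi-compactness \cite{Hennion}. What is new here, to our knowledge, is the resulting statistical guarantee, which is uniform over models of infinite rank, and the lower bound that matches it.

\subsection{Overview of the article}

Section \ref{sect2} formulates the estimation problem and defines the estimator. Section \ref{sect3} proves a finite sample guarantee and an upper bound on the risk. Section \ref{sect4} proves the lower bound and works out the minimax rate in examples. Section \ref{sect5} treats contexts with longer memory and the choice of a rule for the long run. Section \ref{sect6} contains a discussion.

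\section{General approach for robust estimation of long-term target parameters}\label{sect2}

\subsection{Statistical estimation problem}

\head{Data and design}
We observe a baseline context $C_o(1)$ and records $O(t)=(A(t),Y(t),W(t))$, $t=1,\ldots,N$. The treatment $A(t)$ takes finitely many values, the outcome $Y(t)$ lies in $[0,1]$, and $W(t)$ holds any other measurements. As in \cite{vdLM}, $C_o(t)$ denotes a summary of what has been observed before $A(t)$. The treatment is drawn from a distribution $g_t$, which is a known function of the observed past and may change with $t$.

\head{Statistical model}
There is a state $S(t)$ in a standard Borel space $\cS$, and $C_o(t)$ is a fixed function of $S(t)$. Let $\cF_t$ be generated by $S(1),\ldots,S(t)$ and $O(1),\ldots,O(t-1)$. Given $\cF_t$, the treatment has distribution $g_t$. Given $\cF_t$ and $A(t)$, the distribution of $(Y(t),W(t),S(t+1))$ depends only on $(S(t),A(t))$, and is the same for all $t$. The law of $S(1)$ is arbitrary. If the context is updated recursively and the records are conditionally stationary given the context, one can take $S(t)=C_o(t)$. In general the state is hidden.

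Fix a rule $g^*(a\mid C_o(t))$, deterministic or stochastic. Let $P(s,\cdot)$ be the distribution of $S(t+1)$, and $\bar Q(s)$ the mean of $Y(t)$, when $S(t)=s$ and $A(t)$ is drawn from $g^*$. Let $0<\rho<1<\Lambda$. Let $\varphi:[0,1]\to[0,1]$ be continuous, concave and nondecreasing, with $\varphi(1)=1$ and $\varphi(1/2)>1/2$. We use the following conditions.
\begin{enumerate}
\item[C1.] (Contraction) $|P(s,\Gamma)-P(s',\Gamma)|\le\rho$ for all states $s,s'$ and measurable sets $\Gamma$.
\item[C2.] (Domination) For some probability measure $\mu$ on $\cS$, $P(s,\Gamma)\le\varphi(\mu(\Gamma))$ for all $s$ and $\Gamma$.
\item[C3.] (Positivity) $g^*(a\mid C_o(t))\le\Lambda g_t(a)$ for all $a$ and $t$, almost surely.
\end{enumerate}
We write $\cM(\varphi,\rho)$ for the set of mechanisms satisfying C1 and C2. Neither $\cS$ nor $\mu$ has to be known.

\head{Remark}
A transition density bounded by $M>1$ corresponds to $\varphi(u)=\min(1,Mu)$. A function with $\varphi(0)=0$ is a modulus of uniform integrability for the transition densities. The choice $\varphi\equiv1$ makes C2 vacuous. The requirement $\varphi(1/2)>1/2$ excludes only $\varphi(u)\equiv u$, for which $P(s,\cdot)=\mu$ and the state has no memory under the rule. We will often use that $\varphi(u)\ge u$ and that $\varphi(u)/u$ is nonincreasing.

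\head{Target parameter}
Let $\nu_N$ be the empirical distribution of $S(1),\ldots,S(N)$, and define
\[
\bar\Psi_k=\nu_NP^k\bar Q=\frac1N\sum_{t=1}^N P^k\bar Q(S(t)),\qquad k=0,1,\ldots.
\]
The $t$th summand is the mean of $Y(t+k)$ given $\cF_t$, had $g^*$ been followed at times $t,\ldots,t+k$. When $S(t)=C_o(t)$, this is a context-specific parameter for a multiple time-point intervention in the sense of \cite{vdLM}, with overlapping blocks. By C1, $P$ has a unique stationary distribution $\pi$. Our main target is the long-run mean
\[
\Psi=\bar\Psi_\infty=\pi\bar Q.
\]
It does not depend on the data. The marginal mean of $Y(\tau)$ under $g^*$ applied from time $1$ is within $\rho^{\tau-1}$ of $\Psi$. Causal effects are differences of such parameters for two rules.

\subsection{Defining the estimator}\label{sectest}

\head{Initial estimator}
Put $w_t=g^*(A(t)\mid C_o(t))/g_t(A(t))$. For $k\ge0$ and a level $\alpha\in(0,1)$, define
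\begin{gather*}
\hat\Psi_k=\min\Big\{1,\ \frac1N\sum_{t=1}^{N-k}w_t\cdots w_{t+k}Y(t+k)\Big\},\\
\delta_k=3\Big\{\frac{(k+1)\Lambda^{k+1}}{N}\log\frac{2(k+1)(k+2)}{\alpha}\Big\}^{1/2}.
\end{gather*}
An empty sum is zero. The tolerance $\delta_k$ increases with $k$, and is below one for only $O(\log N)$ horizons.

\head{Working class of response curves}
To a sequence $\psi=(\psi_k:k\ge0)$ in $[0,1]$ we attach the generating function of its increments,
\[
G_\psi(z)=(1-z)\sum_{k\ge0}\psi_kz^k,\qquad |z|<1.
\]
For $r>1$ and $B\ge1$, let $\cR(r,B)$ consist of the sequences for which there are analytic functions $D,F$ on $\{|z|<r\}$ with
\begin{equation}\label{class}
|D|,|F|\le B\ \text{ on }|z|<r,\qquad |D|\ge1\ \text{ on }|z|\le1,\qquad DG_\psi=F\ \text{ on }|z|<1.
\end{equation}
Then $G_\psi$ extends analytically to a neighborhood of the closed unit disc, and $\psi_k$ converges to $\psi_\infty=G_\psi(1)$. The class grows as $r$ decreases or $B$ increases. By Montel's theorem it is compact under pointwise convergence, so the estimators below are measurable.

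\head{Extrapolation step}
We retain the curves that agree with the initial estimator:
\[
\cC(r,B)=\{\psi\in\cR(r,B):|\psi_k-\hat\Psi_k|\le\delta_k\text{ for all finite }k\}.
\]
The range of $\psi_k$ over this set, for $0\le k\le\infty$, is our confidence band.

For point estimation, $(r,B)$ can be selected from the data. Fix $\eta\in(0,1/2)$, take $\alpha=1/N$, and put
\[
r_K=(N/\Lambda^K)^{1/(2K)},\qquad B_K=\Lambda^{\eta K}.
\]
Among the integers $K\ge1$ with $r_K\ge\Lambda^\eta$, let $\hat K$ be the smallest for which $\cC(r_K,B_K)$ is nonempty. For $0\le k\le\infty$, the estimator $\Psi_k^*$ is the midpoint of the range of $\psi_k$ over $\cC(r_{\hat K},B_{\hat K})$. If no such integer exists, set $\Psi_k^*=1/2$. Apart from $\eta$ and $\Lambda$, this construction uses only the weights and the outcomes.

\section{Analysis of the estimator}\label{sect3}

We need three facts: the initial estimator is accurate at short horizons, the true curve belongs to a working class, and curves in that class are determined stably by their first terms.

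\subsection{Accuracy at short horizons}

\begin{lemma}[Concentration of the initial estimator]\label{lemconc}
Under C3, with probability at least $1-\alpha$, $|\hat\Psi_k-\bar\Psi_k|\le\delta_k$ for all finite $k$.
\end{lemma}

\begin{proof}
Fix $k$ with $\delta_k<1$, the other cases being trivial. Sequential randomization gives $E(w_tf(S(t+1))\mid\cF_t)=Pf(S(t))$ and $E(w_tY(t)\mid\cF_t)=\bar Q(S(t))$. Therefore
\[
U_t=w_t\cdots w_{t+k}Y(t+k)-P^k\bar Q(S(t))
\]
has mean zero given $\cF_t$, and it is $\cF_{t+k+1}$-measurable. The product lies in $[0,\Lambda^{k+1}]$ and has conditional mean at most one. Hence $|U_t|\le\Lambda^{k+1}$ and $E(U_t^2\mid\cF_t)\le\Lambda^{k+1}$. For $|\lambda|\le\Lambda^{-k-1}$, the inequality $e^x\le1+x+x^2$ on $[-1,1]$ yields $E(e^{\lambda U_t}\mid\cF_t)\le\exp(\lambda^2\Lambda^{k+1})$.

Divide $\{1,\ldots,N-k\}$ into residue classes modulo $k+1$, each of size at most $N/(k+1)$. Iterating the last bound within a class, and using H\"older's inequality across classes, gives
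\[
E\exp\Big(\frac{\lambda}{k+1}\sum_{t\le N-k}U_t\Big)\le\exp\Big(\frac{\lambda^2\Lambda^{k+1}N}{k+1}\Big).
\]
Take $x=2\delta_k/3$ and $\lambda=\pm x/(2\Lambda^{k+1})$. Then $|N^{-1}\sum U_t|>x$ has probability at most
\[
2\exp\Big(-\frac{Nx^2}{4(k+1)\Lambda^{k+1}}\Big)=\frac{\alpha}{(k+1)(k+2)}.
\]
The last $k$ summands of $\bar\Psi_k$ contribute at most $k/N\le\delta_k/3$, and truncation at one can only reduce the error. Summing the probabilities over $k$ completes the proof.
\end{proof}

\subsection{Continuation of the true response curve}

We use the following facts about a Hilbert--Schmidt operator $T$ on a complex Hilbert space; see \cite[Section XI.6]{DS} and \cite[Chapter 9]{Simon}. Its nonzero eigenvalues $\lambda_j$, counted with algebraic multiplicity, satisfy $\sum_j|\lambda_j|^2\le\|T\|_{HS}^2$. The determinant
\[
{\det}_2(I-T)=\prod_j(1-\lambda_j)e^{\lambda_j}
\]
vanishes exactly when $I-T$ is not invertible. It is analytic along any family of operators that is analytic in the Hilbert--Schmidt norm. Finally,
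\begin{equation}\label{carleman}
|{\det}_2(I-T)|\le e^{\|T\|_{HS}^2/2},\qquad
\|{\det}_2(I-T)\,(I-T)^{-1}\|\le e^{(1+\|T\|_{HS}^2)/2}.
\end{equation}
The second bound is Carleman's inequality, and holds whenever the inverse exists.

For $u\in(0,1]$ and $r>1$ with $r\varphi(u)<1$, define
\begin{equation}\label{defB}
H(u)^2=\frac{\varphi(u)^2}{u}+\int_u^1\frac{\varphi(v)^2}{v^2}\,dv,\qquad
h=\frac{3rH(u)}{1-r\varphi(u)},\qquad
B(r,u)=\Big(\frac{4}{1-\rho}\Big)^{7h^2}.
\end{equation}
Since $\varphi(v)\ge v$, we have $H(u)\ge1$ and $h\ge3$.

\begin{lemma}[Fredholm continuation]\label{lemcont}
Assume C1 and C2, and let $r\varphi(u)<1$. For every probability measure $\nu$ on $\cS$, the sequence $\psi_k=\nu P^k\bar Q$ belongs to $\cR(r,B(r,u))$.
\end{lemma}

\begin{proof}
\emph{Step 1: splitting the kernel.}
Let $p(s,\cdot)$ be a jointly measurable density of the part of $P(s,\cdot)$ that is absolutely continuous with respect to $\mu$. Put $b=\varphi(u)/u$, and write $P=P_1+P_2$, where $P_2(s,ds')=\min\{p(s,s'),b\}\mu(ds')$. Then $P_1(s,\cdot)$ is the positive part of $P(s,\cdot)-b\mu$. Since $\varphi(v)\le bv$ for $v\ge u$, condition C2 gives
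\[
P_1(s,\cS)\le\sup_v\{\varphi(v)-bv\}\le\varphi(u).
\]
The set $\Gamma=\{p(s,\cdot)>x\}$ satisfies $x\mu(\Gamma)\le\varphi(\mu(\Gamma))$. Hence $\mu(\Gamma)<v$ whenever $x>\varphi(v)/v$. The decreasing rearrangement of $p(s,\cdot)$ at $v$ is thus at most $\varphi(v)/v$, and
\[
\int\min\{p(s,\cdot),b\}^2\,d\mu\le H(u)^2.
\]

\emph{Step 2: a Hilbert--Schmidt family.}
Let $\cB$ be the space of bounded measurable complex functions with the supremum norm. Let $L^2=L^2((\mu+\pi)/2)$, and let $\Pi f$ be the constant function $\pi f$. By Step 1 and the Cauchy--Schwarz inequality, $P_2-\Pi$ maps $L^2$ into $\cB$ with norm at most $\sqrt2(H(u)+1)\le3H(u)$. Define
\[
T_z=z(I-zP_1)^{-1}(P_2-\Pi),\qquad |z|<r,
\]
where the inverse is the Neumann series on $\cB$. This is an analytic family of operators from $L^2$ to $\cB$, of norm at most $h$.

Any operator $T:L^2\to\cB$ satisfies $\sum_i|Tf_i(s)|^2\le\|T\|_{L^2\to\cB}^2$ for every $s$ and every orthonormal system $(f_i)$. Integrating over $s$ shows that its Hilbert--Schmidt norm on $L^2$ is at most $\|T\|_{L^2\to\cB}$. Therefore $\|T_z\|_{HS}\le h$, and $D_0(z)=\det_2(I-T_z)$ is analytic on $|z|<r$, with $D_0(0)=1$. On $\cB$ we have the factorization
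\begin{equation}\label{factor}
I-z(P-\Pi)=(I-zP_1)(I-T_z).
\end{equation}

\emph{Step 3: a lower bound on the unit disc.}
By C1, $\|(P-\Pi)^k\|_{\cB\to\cB}\le2\rho^k$. For $|z|\le1$, (\ref{factor}) shows that $I-T_z$ is invertible on $\cB$, with inverse of norm at most $4/(1-\rho)$. An eigenfunction of $T_z$ in $L^2$ with eigenvalue $\lambda\ne0$ has a version in $\cB$ that satisfies the eigenvalue equation everywhere. Hence $|1-\lambda|\ge e^{-\ell}$, where $\ell=\log\{4/(1-\rho)\}\ge1$.

If $|\lambda|\le1/2$, the power series of the logarithm gives $|(1-\lambda)e^\lambda|\ge e^{-|\lambda|^2}$. If $|\lambda|>1/2$, then $|(1-\lambda)e^\lambda|\ge e^{-\ell-|\lambda|}\ge e^{-6\ell|\lambda|^2}$. Multiplying over the eigenvalues, we obtain
\begin{equation}\label{detlower}
|D_0(z)|\ge e^{-6\ell h^2},\qquad |z|\le1.
\end{equation}

\emph{Step 4: the numerator.}
Put $y_z=(I-zP_1)^{-1}(\bar Q-\Psi)$, so that $\|y_z\|_\infty\le1/(1-r\varphi(u))$. We have $\psi_k-\Psi=\nu(P-\Pi)^k(\bar Q-\Psi)$ for all $k\ge0$. By (\ref{factor}), for $|z|<1$,
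\[
G_\psi(z)=\Psi+(1-z)\,\nu\big\{y_z+T_z(I-T_z)^{-1}y_z\big\}.
\]
The inverse in this formula may be taken in $L^2$, because $T_z$ maps $L^2$ back into $\cB$. In particular, $\nu$ need not have a density.

The zeros of $D_0$ are isolated. By (\ref{carleman}) they are removable singularities of $D_0(z)(I-T_z)^{-1}$. Thus $D_0G_\psi$ extends to an analytic function $F_0$ on $|z|<r$. Using $(1+r)/(1-r\varphi(u))\le h$ and $h\ge3$, we find
\[
|F_0|\le(1+h+h^2)e^{(1+h^2)/2}\le e^{h^2},\qquad |D_0|\le e^{h^2}.
\]
By (\ref{detlower}), the functions $D=e^{6\ell h^2}D_0$ and $F=e^{6\ell h^2}F_0$ satisfy (\ref{class}) with $B=e^{7\ell h^2}$.
\end{proof}

The lemma holds for every $\nu$, and so applies to each realization of $\nu_N$. This is why the design does not have to stabilize.

\subsection{Stability of the extrapolation and confidence bands}

From now on, write $\kappa=r/(r-1)$.

\begin{lemma}[Stability]\label{lemstab}
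If $\psi,\tilde\psi\in\cR(r,B)$ and $|\psi_k-\tilde\psi_k|\le\delta$ for $0\le k\le K$, then
\[
\sup_{0\le k\le\infty}|\psi_k-\tilde\psi_k|\le2\kappa^3B^4(K+1)^2(\delta+r^{-K}).
\]
\end{lemma}

\begin{proof}
Let $(D,F)$ and $(\tilde D,\tilde F)$ be as in (\ref{class}). Put $\Delta=G_\psi-G_{\tilde\psi}$ and
\[
J=D\tilde D\Delta=F\tilde D-\tilde FD.
\]
Subscripts will denote Taylor coefficients. We have $|\Delta_k|\le2\delta$ for $k\le K$, and $|(D\tilde D)_k|\le B^2r^{-k}$ by Cauchy's estimate. The first expression for $J$ gives $|J_k|\le2\kappa B^2\delta$ for $k\le K$. The second gives $|J_k|\le2B^2r^{-k}$ for all $k$. Since $\sum_{k\ge K}(k+1)r^{-k}\le\kappa^2(K+1)r^{-K}$, it follows that
\[
\Sigma:=\sum_{k\ge0}(k+1)|J_k|\le2\kappa^2B^2(K+1)^2(\delta+r^{-K}).
\]
On the closed unit disc, $|D\tilde D|\ge1$ and $|(D\tilde D)'|\le B^2/(r-1)$. Differentiating $\Delta=J/(D\tilde D)$ gives
\[
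|\Delta(1)|+\sup_{|z|\le1}|\Delta'(z)|\le\Big(1+\frac{B^2}{r-1}\Big)\Sigma\le\kappa B^2\Sigma.
\]
Now $\psi_\infty-\tilde\psi_\infty=\Delta(1)$. For finite $k$, the number $\psi_k-\tilde\psi_k-\Delta(1)$ is the $k$th coefficient of $\{\Delta(z)-\Delta(1)\}/(1-z)$. This function is bounded on the unit disc by $\sup_{|z|\le1}|\Delta'(z)|$, and hence so are its coefficients.
\end{proof}

\begin{theorem}[Finite sample inference at all horizons]\label{thband}
Assume C1, C2 and C3. Let $r>1$ and $u\in(0,1]$ satisfy $r\varphi(u)<1$, and put $B=B(r,u)$. With probability at least $1-\alpha$, the curve $(\bar\Psi_k)$ belongs to $\cC(r,B)$. For every data set, and at every horizon $0\le k\le\infty$, any two members of $\cC(r,B)$ differ by at most
\begin{equation}\label{width}
\inf_{K\ge0}\ 2\kappa^3B^4(K+1)^2(2\delta_K+r^{-K}).
\end{equation}
\end{theorem}

\begin{proof}
Coverage follows from Lemma \ref{lemconc} and from Lemma \ref{lemcont} with $\nu=\nu_N$. The width follows from Lemma \ref{lemstab} with $\delta=2\delta_K$.
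\end{proof}

\head{Computing the long-run mean by linear programming}
The set $\cC(r,B)$ need not be convex, but for $\Psi$ alone a linear program is enough. Take $(r,B)$ as in Theorem \ref{thband} and $K$ with $\kappa Br^{-K}\le1/2$, and set $\hat\Psi_{-1}=0$. Find real polynomials $d,f$ of degree at most $K$ such that $d(1)\ge1/2$ and, for $0\le k\le K$,
\[
|d_k|,|f_k|\le Br^{-k},\qquad
\Big|f_k-\sum_{j=0}^kd_{k-j}(\hat\Psi_j-\hat\Psi_{j-1})\Big|\le2\kappa B\delta_K.
\]
On the event of Lemma \ref{lemconc} a solution exists, and every solution satisfies
\begin{equation}\label{LP}
|f(1)/d(1)-\Psi|\le8\kappa^2B^2(K+1)(\delta_K+r^{-K}).
\end{equation}
To see this, let $G=F/D$ be the true generating function, and rotate $D,F$ so that $D(1)\ge1$. The real parts of their first $K+1$ Taylor coefficients form a solution. For an arbitrary solution, put $J=D(dG-f)=Fd-fD$. The first $K+1$ coefficients of $dG-f$ are at most $4\kappa B\delta_K$ in modulus, so $|J_k|\le4\kappa^2B^2\delta_K$ for $k\le K$. Also $|J_k|\le2(k+1)B^2r^{-k}$ for all $k$. Summing these bounds and dividing by $D(1)d(1)\ge1/2$ proves (\ref{LP}).

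\subsection{Rate of convergence}

The rate is governed by
\begin{equation}\label{KN}
\begin{gathered}
\gamma(K)=\max_{1/K\le u\le1}\frac{\varphi(u)}{\sqrt{Ku}},\qquad
\bar\gamma(K)=\min\{\rho,\gamma(K)\},\\
K_N=\min\big\{K\ge1:\ \bar\gamma(K)^K\le\Lambda^{K/2}N^{-1/2}\big\}.
\end{gathered}
\end{equation}
Informally, $\bar\gamma(K)^K$ is the size of an effect that can stay invisible for $K$ steps, and $K_N$ is the horizon at which it falls to the noise level.

From the representation $\gamma(K)=\sup_{v\ge1}\varphi(\min\{v/K,1\})/\sqrt v$ we see that $\gamma$ is nonincreasing, that $K^{-1/2}\le\gamma(K)\le1$, and that $\gamma(K)\to\varphi(0)$. The lower bound on $\gamma$ implies $\log N\le K_N\log(\Lambda\max\{\rho^{-2},K_N\})$. In particular,
\begin{equation}\label{loglog}
K_N\to\infty,\qquad \log\log N=o(K_N).
\end{equation}

\begin{theorem}[Upper bound without knowledge of the model constants]\label{thupper}
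Fix $\eta\in(0,1/2)$, and let $\Psi_k^*$ be the estimator of Section \ref{sectest}. For every $(\varphi,\rho)$ there is $N_0=N_0(\varphi,\rho,\Lambda,\eta)$ such that, for $N\ge N_0$ and every mechanism and design satisfying C1, C2 and C3,
\[
E\sup_{0\le k\le\infty}|\Psi_k^*-\bar\Psi_k|\le N^{-1/2}\Lambda^{(1/2+10\eta)K_N}.
\]
\end{theorem}

\begin{proof}
Write $m=K_N$ and $\gamma=\gamma(m)$, and put $r=\bar\gamma(m)^{-(1-\eta)}$. We first show that the true curve always lies in $\cR(r,B)$, for a nonrandom $B$ with $\log B=o(m)$.

\emph{Case 1: $\gamma\ge\rho$.} By C1, $|\bar\Psi_k-\bar\Psi_{k-1}|\le\rho^{k-1}$ for $k\ge1$. Since $r\rho=\rho^\eta$, we can take $D=1$ and the constant $B=1+r/(1-\rho^\eta)$.

\emph{Case 2: $\gamma<\rho$ and $\varphi(0)>0$.} Here $\varphi(0)<1$ and $r\le\varphi(0)^{-(1-\eta)}$. Choose $u>0$, not depending on $N$, with $\varphi(u)\le\varphi(0)^{1-\eta/2}$. Then $r\varphi(u)\le\varphi(0)^{\eta/2}<1$, and Lemma \ref{lemcont} applies with a bounded $B(r,u)$.

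\emph{Case 3: $\gamma<\rho$ and $\varphi(0)=0$.} Take $u=1/m$. For $v\ge1/m$ we have $\varphi(v)^2\le\min\{1,m\gamma^2v\}$. Splitting the integral in (\ref{defB}) at $v=1/(m\gamma^2)$ gives
\[
H(u)^2\le m\gamma^2\{2+2\log(1/\gamma)\}.
\]
Moreover $r\varphi(u)\le\gamma^\eta\to0$. Hence $h^2=O(m\gamma^{2\eta}\log(1/\gamma))=o(m)$, and Lemma \ref{lemcont} gives the claim.

Now let $K=\lceil m/(1-\eta)\rceil$. If $r_K<\Lambda^\eta$, then $N^{-1/2}\Lambda^{(1/2+\eta)K}>1$, so this quantity trivially bounds the risk. Suppose instead that $r_K\ge\Lambda^\eta$. By the definition of $m$,
\[
r^K\ge\bar\gamma(m)^{-m}\ge N^{1/2}\Lambda^{-m/2}\ge r_K^K.
\]
Thus $r_K\le r$. Also $B\le B_K$ for large $N$. With probability at least $1-1/N$, the true curve therefore lies in $\cC(r_K,B_K)$. On this event $\hat K\le K$, and $\cC(r_{\hat K},B_{\hat K})\subset\cC(r_K,B_K)$. By Lemma \ref{lemstab} and (\ref{loglog}), the risk is at most
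\[
\frac1N+2\Big(\frac{\Lambda^\eta}{\Lambda^\eta-1}\Big)^3\Lambda^{4\eta K}(K+1)^2\big(2\delta_K+\Lambda^{K/2}N^{-1/2}\big)
\le e^{o(m)}N^{-1/2}\Lambda^{(1/2+4\eta)K}.
\]
Since $(1/2+4\eta)/(1-\eta)\le1/2+9\eta$, the theorem follows in both situations.
\end{proof}

\section{Minimax optimality for the long-run mean}\label{sect4}

\subsection{Statistical formulation}

In this section the treatment is binary and the rule always assigns treatment $1$. Let $\cM^{obs}(\varphi,\rho)\subset\cM(\varphi,\rho)$ be the submodel in which the state is fully observed, with $S(t+1)=C_o(t+1)=W(t)\in[0,1)$, and in which $\mu$ is Lebesgue measure.

\begin{theorem}[Lower bound with an observed state]\label{thlower}
Fix $(\varphi,\rho,\Lambda)$ and $\eta\in(0,1/2)$. For all sufficiently large $N$, every possibly adaptive design with $g_t(1)\le1/\Lambda$ for all $t$, and every estimator $\tilde\Psi$,
\[
\sup_{\cM^{obs}(\varphi,\rho)}E|\tilde\Psi-\Psi|\ge N^{-1/2}\Lambda^{(1/2-\eta)K_N}.
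\]
\end{theorem}

We will construct an effect that appears only after $K$ consecutive treatments. A counter with $K$ positions would do this, but under a density bound it could advance with probability only of order $1/K$. A register of $K$ noisy bits does better, since it can retain a correlation of order $K^{-1/2}$ in every bit at once. A general $\varphi$ calls for a combination of the two.

\subsection{Analysis of a least favorable pair}

\begin{proof}[Proof of Theorem \ref{thlower}]
Write $m=K_N$ and $K=\lfloor(1-\eta)(m-1)\rfloor$, and assume $K\ge2$. We build the pair with a finite hidden state, and make the state observable in the last step.

\emph{Step 1: a clock and a register.}
For $u\in[1/K,1]$, to be chosen in Step 2, let $L=\lceil1/u\rceil\le K$, and let $n$ be the smallest odd integer with $n\ge Ku$. Then $nL\ge K$ and $n\le3Ku$. Let $\mu$ be uniform on
\[
\cS=\{0,\ldots,L-1\}\times\{-1,1\}^n.
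\]
Define a kernel $T$ from the state $(j,\xi)$ by three operations. First, replace $j$ by $j+1$ modulo $L$. Second, if the new value is $0$, replace $\xi$ by $(1,\xi_1,\ldots,\xi_{n-1})$. Third, multiply $\xi$ coordinatewise by an independent vector $\zeta$, uniform on $\{\zeta\in\{-1,1\}^n:\sum_i\zeta_i>0\}$. Thus $T(s,\cdot)$ is uniform on a set of $\mu$-measure $v=1/(2L)$. Also,
\[
a:=E\zeta_i=2^{-(n-1)}\binom{n-1}{(n-1)/2}\ge(2n)^{-1/2},
\]
and $a=1$ when $n=1$.

For $1\le k\le K$, write $k-1=(i_k-1)L+j_k$ with $0\le j_k<L$, and put
\[
e_k(j,\xi)=I(j=j_k)\,\xi_{i_k},\qquad e_0(j,\xi)=I(j=L-1).
\]
By construction, $Te_k=ae_{k-1}$ and $\mu e_k=0$ for $1\le k\le K$. For $b\in[0,1]$, let $P_b(s,\cdot)=bT(s,\cdot)+(1-b)\mu$. Then $P_be_k=ba\,e_{k-1}$. Since $P_b$ preserves the uniform distribution of the clock,
\begin{equation}\label{delay}
\mu P_b^{\,l}e_K=\frac{(ba)^K}{L}\,I(l\ge K),\qquad l=0,1,\ldots.
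\end{equation}

Set $\beta=\min\{\rho,\varphi(v)-v\}$. Every $P_b$ with $b\le\beta$ satisfies C1. For C2, note that
\[
P_b(s,\Gamma)\le b\min\{1,\mu(\Gamma)/v\}+(1-b)\mu(\Gamma).
\]
The right side is piecewise linear in $\mu(\Gamma)$, and it does not exceed $\varphi$ at the breakpoints $0,v,1$. Concavity of $\varphi$ gives C2.

\emph{Step 2: choosing $u$.}
We claim that $u$ can be chosen so that, for large $N$,
\begin{equation}\label{amp}
\beta a\ge\bar\gamma(m-1)^{1/(1-\eta)}.
\end{equation}
If $\varphi(0)>0$, take $u=1/K$. Then $a=1$, and both $\beta$ and $\bar\gamma(m-1)$ tend to $\min\{\rho,\varphi(0)\}\in(0,1)$, which proves (\ref{amp}).

If $\varphi(0)=0$, take $u$ attaining the maximum that defines $\gamma(K)$. Put $c_0=1-1/(2\varphi(1/2))>0$. As $u/4\le v\le1/2$, concavity gives $\varphi(v)-v\ge c_0\varphi(v)\ge c_0\varphi(u)/4$. Therefore, with $c_1=\min\{\rho,c_0/4\}/\sqrt6$,
\[
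\beta a\ge c_1\frac{\varphi(u)}{\sqrt{Ku}}=c_1\gamma(K)\ge c_1\bar\gamma(m-1).
\]
Since $\bar\gamma(m-1)\to0$, (\ref{amp}) follows. By (\ref{amp}) and the minimality of $m$,
\begin{equation}\label{signal}
(\beta a)^K\ge\bar\gamma(m-1)^{m-1}>\Lambda^{(m-1)/2}N^{-1/2}\ge\Lambda^{K/2}N^{-1/2}.
\end{equation}

\emph{Step 3: the two mechanisms.}
Let $\theta\in[0,1/2]$ and $S(1)\sim\mu$. At each time draw an independent indicator $R(t)$ with mean $1/K$. Given the past, $A(t)$ and $R(t)$, generate independently
\[
Y(t)\sim\mathrm{Bernoulli}\Big(\frac{1+\theta A(t)R(t)e_K(S(t))}{2}\Big),\qquad
S(t+1)\sim\begin{cases}P_\beta(S(t),\cdot),&A(t)=1,\ R(t)=0,\\ \mu,&\text{otherwise.}\end{cases}
\]
The state is thus erased whenever it is read or the treatment is withheld. Under the rule, $P=P_{(1-1/K)\beta}$ and $\bar Q=1/2+\theta e_K/(2K)$. We compare $\theta=0$ with
\[
\theta=\tfrac12\Lambda^{K/2}N^{-1/2}(\beta a)^{-K},
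\]
which is at most $1/2$ by (\ref{signal}). By (\ref{delay}) and $(1-1/K)^K\ge1/4$, the two long-run means differ by
\begin{equation}\label{gap}
\frac{\theta}{2KL}\{(1-1/K)\beta a\}^K\ge\frac{\Lambda^{K/2}N^{-1/2}}{16K^2}.
\end{equation}

\emph{Step 4: the information in the data.}
Consider the experiment that records $A(t),R(t),Y(t)$, together with contexts that are independent uniform variables on $[0,1)$. The design may use these contexts. At time $t$, let $l$ be the number of consecutive immediately preceding time points with $A=1$ and $R=0$. At the start of this run the state was drawn afresh from $\mu$. Given the observed past, nothing recorded during the run depended on the state. The conditional law of $S(t)$, given the observed past, $A(t)$ and $R(t)$, is therefore $\mu P_\beta^{\,l}$.

By (\ref{delay}), the conditional mean of $2Y(t)-1$ is at most $\theta(\beta a)^KI(l\ge K)$ in absolute value. The event $l\ge K$ has probability at most $\Lambda^{-K}$. The other factors of the likelihood do not involve $\theta$. The Kullback--Leibler divergence of Bernoulli$((1+x)/2)$ from Bernoulli$(1/2)$ is at most $x^2$. By the chain rule, the divergence of the law under $\theta$ from the law under $0$ is at most
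\[
N\Lambda^{-K}\theta^2(\beta a)^{2K}=1/4.
\]
Pinsker's inequality bounds the total variation distance by $8^{-1/2}<1/2$.

\emph{Step 5: making the state observable.}
Partition $[0,1)$ into $J$ equal intervals, where $J$ is a multiple of $|\cS|$. Label the intervals with elements of $\cS$, using each label equally often. Given the hidden state at time $t$, draw $C_o(t)$ uniformly from the intervals carrying that label, and set $W(t)=C_o(t+1)$. For a fixed labeling, $C_o(t)$ is a Markov state. The verification of C1 and C2 in Step 1 carries over with Lebesgue measure, and the long-run mean is unchanged. So each labeling gives a mechanism in $\cM^{obs}(\varphi,\rho)$.

Now choose the labeling uniformly at random. Condition on the history of states, contexts, treatments, indicators and outcomes, and on the next hidden state. The next context falls in a previously visited interval with probability at most $N|\cS|/J$. Otherwise it is uniform over the unvisited intervals, by symmetry. Its conditional law is thus within $2N|\cS|/J$ of the uniform law in total variation. Coupling one step at a time, the mixture over labelings is within $2N(N+1)|\cS|/J$ of the experiment in Step 4.

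For $J$ large enough, the two mixtures are therefore within total variation distance $1/2$. The target is constant within each mixture. Le Cam's two-point bound shows that the maximal risk is at least one quarter of (\ref{gap}). This exceeds $N^{-1/2}\Lambda^{(1/2-\eta)m}$ for large $N$.
\end{proof}

In both mechanisms the long-run mean under no treatment is $1/2$. The lower bound therefore also applies to the long-run treatment effect.

\subsection{The minimax rate}

\begin{corollary}[Minimax risk of the long-run mean]\label{corrate}
Let the rule always treat, and let $g_t(1)=1/\Lambda$ for all $t$. For $\cM=\cM(\varphi,\rho)$ and for $\cM=\cM^{obs}(\varphi,\rho)$,
\[
\inf_{\tilde\Psi}\sup_{\cM}E|\tilde\Psi-\Psi|=N^{-1/2}\Lambda^{(1/2+o(1))K_N}.
\]
This risk is $N^{-1/2+o(1)}$ if and only if $\varphi(0)=0$. It is never $O(N^{-1/2})$.
\end{corollary}

\begin{proof}
Combine Theorems \ref{thupper} and \ref{thlower}, and let $\eta\downarrow0$. Since $\bar\gamma(K)\to\lambda:=\min\{\rho,\varphi(0)\}$, definition (\ref{KN}) gives $K_N/\log N\to1/\log(\Lambda/\lambda^2)$, where the limit is zero if $\lambda=0$. The last assertion follows from $K_N\to\infty$.
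\end{proof}

Table \ref{tab} evaluates (\ref{KN}) in four cases. The first row gives the formula in the abstract. By H\"older's inequality, the model in the second row contains all kernels satisfying C1 whose densities have $L^{1/(1-c)}(\mu)$ norm at most $M$. The model in the third row contains all kernels satisfying C1 with $\sup_s\mathrm{KL}(P(s,\cdot)\,\|\,\mu)\le M-\log2$. Indeed, this divergence is at least $P(s,\Gamma)\log(1/\mu(\Gamma))-\log2$ for every $\Gamma$. Thus, given C1 and C3, a near-parametric rate only requires that one step of the dynamics transmits a bounded amount of information. In the last row the risk is $N^{-\log(1/\lambda)/\log(\Lambda/\lambda^2)+o(1)}$, which has the exponent of \cite{HW} with $\rho$ replaced by $\lambda$.

\begin{table}[ht]\centering
\begin{tabular}{lll}\toprule
$\varphi(u)$ & $\bar\gamma(K)$ as $K\to\infty$ & $K_N$, up to a factor $1+o(1)$\\ \midrule
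$\min(1,Mu)$, \ $M>1$ & $\sqrt{M/K}$ & $\log N/\log\log N$\\
$\min(1,Mu^c)$, \ $M\ge1$, $0<c<1$ & $\asymp K^{-\min(c,1/2)}$ & $\log N/\{\min(2c,1)\log\log N\}$\\
$\min\{1,M/\log(1/u)\}$, \ $M\ge2$ & $\asymp1/\log K$ & $\log N/(2\log\log\log N)$\\
any $\varphi$ with $\varphi(0)>0$ & $\to\lambda=\min\{\rho,\varphi(0)\}$ & $\log N/\log(\Lambda/\lambda^2)$\\ \bottomrule
\end{tabular}
\caption{The horizon $K_N$ in Corollary \ref{corrate}.}\label{tab}
\end{table}

\head{Remark}
Time-homogeneity is essential to the gain. In Steps 1, 3 and 4, take $n=1$ and $L=K$, and let the clock equal $t$ modulo $K$, so that a reset redraws only the bit. Put $\beta=\min\{\rho,\varphi(1/2)-1/2\}$. The hidden state is now a single bit, and each of its time-varying kernels satisfies C1 and C2. The separation (\ref{gap}), for time-averaged means, and the divergence bound remain valid as long as $\beta^K\ge\Lambda^{K/2}N^{-1/2}$. This permits $K$ of order $\log N$, and so forces a polynomial loss.

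\section{Longer memory and learning the best long-run treatment rule}\label{sect5}

\subsection{Statistical formulation}

A context made of the last $\tau$ records copies part of itself at each step. With continuous records its one-step kernel is singular. It is enough, however, that C1 and C2 hold for some power $P^\tau$. Here are two examples with $S(t)=C_o(t)$ and a rule that always assigns the same treatment.
\begin{enumerate}
\item The context consists of the last $\tau$ records, and the conditional density of $(Y(t),W(t))$ with respect to a fixed probability measure lies in $[c,M]$, where $c>0$. Then $P^\tau$ has a density in $[c^\tau,M^\tau]$.
\item The context summarizes the whole past by $C_o(t+1)=\lambda C_o(t)+(1-\lambda)W(t)\in[0,1]^d$, where $0<\lambda<1$, and the conditional density of $W(t)$ on $[0,1]^d$ lies in $[c,M]$. Every power of $P$ has density at most $M(1-\lambda)^{-d}$. Once $\lambda^\tau<1/2$, the density of $P^\tau$ is also bounded below near the center of the cube, uniformly in the starting point, which gives C1.
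\end{enumerate}

The adaptive design in \cite{vdLM} seeks the rule that maximizes the next outcome. When treatments carry over, that rule need not be best in the long run. Let $\cG$ be a finite class of candidate rules, and mark their parameters with a superscript $g^*$. If the design gives every treatment probability at least $1/\Lambda$, then C3 holds for all rules at once.

\subsection{Analysis of the selected rule}

\begin{theorem}[Simultaneous evaluation and selection]\label{thlearn}
Let $\varphi(0)=0$, let $\tau\ge1$ be an integer, and let $\eta\in(0,1/2)$. Suppose that every $g^*\in\cG$ satisfies C3, and that the $\tau$th power of its kernel satisfies C1 and C2, with $\mu$ allowed to depend on the rule. Given $(\varphi,\rho,\Lambda,\tau,\eta)$ and $\alpha\in(0,1)$, one can construct intervals of length at most
\[
\varepsilon=C\Big\{\frac{\log(2|\cG|/\alpha)}{N}\Big\}^{1/2-\eta},\qquad C=C(\varphi,\rho,\Lambda,\tau,\eta),
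\]
that, with probability at least $1-\alpha$, cover $\bar\Psi_k^{g^*}$ for all $g^*\in\cG$ and $0\le k\le\infty$. On this event, the rule with the largest lower endpoint at $k=\infty$ has long-run mean at least $\max_{g^*\in\cG}\Psi^{g^*}-\varepsilon$.
\end{theorem}

\begin{proof}
Put $n=N/\log(2|\cG|/\alpha)$. We may assume $n\ge2$, since otherwise $[0,1]$ will do. Choose $r>1$ with $\Lambda^\tau\le r^\eta$, then $u>0$ with $r\varphi(u)\le1/2$, and let $B=B(r,u)$. These are constants. For each rule and each $0\le j<\tau$, Lemma \ref{lemcont} applied to $P^\tau$ and $\nu=\nu_NP^j$ shows that $(\bar\Psi_{j+\tau k}:k\ge0)\in\cR(r,B)$.

Apply Lemma \ref{lemconc} to each rule at level $\alpha/|\cG|$. For each $j$, retain the curves in $\cR(r,B)$ whose $k$th term is within $\delta_{j+\tau k}$ of $\hat\Psi_{j+\tau k}$ for all $k$. The smallest closed intervals containing their values have the stated coverage; for $k=\infty$ we use $j=0$. With $K=\lceil\log n/(2\log r)\rceil$, we have
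\[
r^{-K}\le n^{-1/2},\qquad
\delta_{\tau(K+1)}\le C'(K+1)\Lambda^{\tau K/2}n^{-1/2}\le C''(K+1)n^{-1/2+\eta/4}.
\]
By Lemma \ref{lemstab}, every length is at most a constant times $(K+1)^3n^{-1/2+\eta/4}$, and hence at most $Cn^{-1/2+\eta}$. Finally, the long-run mean of the selected rule is at least its own lower endpoint. That endpoint is at least the lower endpoint of the best rule, which is within $\varepsilon$ of the optimum.
\end{proof}

\section{Discussion}\label{sect6}

Context-specific parameters were introduced in \cite{vdLM} as a robust alternative to marginal ones. We have shown that they also give robust access to the long-run marginal mean. Under contraction, bounded importance weights and uniformly integrable, time-homogeneous transitions, the first $o(\log N)$ of them determine all the others to accuracy $N^{-1/2+o(1)}$. Stationarity plays an unusual role in this argument. It is normally invoked to pool observations when fitting the data-generating mechanism. Here it only restricts the shape of the response curve, so it can be assumed for a state that nobody measures.

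The results have several limitations. The constant in (\ref{defB}) is very large, and the bands of Theorem \ref{thband} will be uninformative at typical sample sizes. We have not studied numerical performance. These bands require known $(\varphi,\rho)$, although the point estimator of Theorem \ref{thupper} does not. Corollary \ref{corrate} identifies the logarithm of $\sqrt N$ times the risk to first order, which is weaker than identifying the risk up to a constant. Its sharpness concerns a static rule and conditions on the one-step kernel, and we make no claim of sharpness for Theorem \ref{thlearn}. Lastly, C1 and C2 are uniform in the starting state, which excludes autoregressions on unbounded spaces. It would be useful to know whether a drift condition can take the place of this uniformity.

\end{document}
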